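# Permanent singular plateaus in two-layer perceptrons with multiple output units

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple output units are thought to protect a two-layer perceptron from the singular region, where two hidden units coincide. Yoshida, Karakida, Okada and Amari supported this view by proving that, for two hidden units and any odd activation, orthonormal initial weights stay orthogonal at infinite input dimension N. We construct two examples that limit this protection. Both have Gaussian inputs and a student as wide as its teacher.

First, for erf and tanh, any width K ≥ 2 and any number O ≥ 2 of outputs, there is an open set of teachers for which gradient flow carries an open set of students into the singular region. Second, for a specially constructed odd, bounded, increasing activation, this collapse occurs in the very setting of the orthogonality theorem. For an interval of initial rotation angles, it has probability tending to one when N is large but finite.

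In both examples the loss tends to a positive limit and two output weight vectors diverge. In the order-parameter equations with a sufficiently small learning rate η, the weights stay bounded and the plateau persists, with overlap 1 − Θ(√η).

**Keywords:** neural network, plateau, singular region, orthogonal initialization

## 1. Introduction

The loss of a neural network often stays almost constant during a long stretch of learning. Statistical mechanical studies of student–teacher models traced such plateaus to the symmetry among hidden units [1, 2]. Later work connected them with the singular region, in which two hidden units share one input weight vector. With a scalar output, this region can contain a line of critical points, part of which attracts a set of positive measure [3, 4].

Amari *et al* [5] suggested that multiple outputs remove this attraction, and Yoshida *et al* [6] examined the suggestion for two hidden units. Their numerical solutions show the plateau shrinking as the angle between the output weight vectors grows. They also proved that orthonormal initial weights remain orthogonal when N → ∞, for every odd activation. Local analyses point the same way. With several outputs, the critical points obtained by duplicating a unit are saddles under mild conditions [7] (see also [8]). One might therefore hope that a multiple-output student almost never converges to the singular region when it can represent its teacher, at least from an orthogonal start.

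However, the singular region is unbounded, and a student can approach it without approaching any critical point. Martinelli *et al* [9] observed such 'channels to infinity' in a wide range of experiments: two input weight vectors merge while their output weights diverge. They introduced the coordinates that we use in section 4 and identified the sign condition for attraction. They also analysed an example with one input and one output, whose target lies outside the student's class. The phenomenon is related to the non-existence of best approximations by tensors and networks [10, 11], and divergent learning dynamics is also studied in [12]. To our knowledge, no attracting channel has been proved to exist for a realizable multiple-output teacher with Gaussian inputs, or to be reached with high probability from a standard initialization.

We prove both. First, we determine the dynamics in such a channel, including the noise term of the order-parameter equations. Second, for the usual sigmoids, we construct teachers with an attracting channel at every acute angle between two output weight vectors. Third, we keep the teacher and the initialization of [6] and change only the odd activation. The overlap of the two hidden units is then identically zero at N = ∞, yet it converges to one with high probability at large finite N.

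## 2. Model

We use the notation of [6]. The input $\xi\in\mathbb R^N$ is standard Gaussian, and $\langle\cdot\rangle$ is the average over it. The student, the teacher and the generalization loss are

$$
s=\sum_{i=1}^K w_i\,g(J_i\cdot\xi),\qquad t=\sum_{n=1}^M v_n\,g(B_n\cdot\xi),\qquad \varepsilon_g=\tfrac12\langle|s-t|^2\rangle, \tag{1}
$$

with $w_i,v_n\in\mathbb R^O$. We always take $K=M$, so the minimum loss is zero. The $B_n$ are linearly independent and $N\ge K+M$. The activation $g$ is smooth and odd, $g'>0$, and $g$ and each of its derivatives are bounded.

The order parameters are $Q_{ij}=J_i\cdot J_j$, $R_{in}=J_i\cdot B_n$ and $T_{nm}=B_n\cdot B_m$, together with their second-layer counterparts $D,E,F$. The overlap of the first two units is $m_{12}=|Q_{12}|/\sqrt{Q_{11}Q_{22}}$.

## 3. Dynamics of order parameters

Consider online learning with rate $\eta/N$, and let $\tau$ be $\eta/N$ times the number of steps. For $\eta\to0$, equations (3) and (6) of [6] are the equations induced by the gradient flow

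$$
\dot w_i=-\partial\varepsilon_g/\partial w_i,\qquad \dot J_i=-\partial\varepsilon_g/\partial J_i . \tag{2}
$$

For $\eta>0$ they contain one more term. It adds $\eta\,\Xi_{ij}$ to $\dot Q_{ij}$, where

$$
\Xi_{ij}=\big\langle [(t-s)\cdot w_i]\,[(t-s)\cdot w_j]\,g'(x_i)g'(x_j)\big\rangle,\qquad x_i=J_i\cdot\xi . \tag{3}
$$

We call this system the order-parameter equations with rate $\eta$.

The flow (2) closes on the order parameters at every finite $N$. Thus $N$ enters only through their initial values, and in the proofs we may represent these values in dimension $K+M$. Since $\int|\nabla\varepsilon_g|^2d\tau\le\varepsilon_g(0)$, the weights under (2) are $O(\sqrt\tau)$ and cannot diverge in finite time.

## 4. Singular regions and traps

The singular region of interest is

$$
\mathcal R_1(J^*,w^*)=\{J_1=J_2=J^*,\ w_1+w_2=w^*\}.
$$

As $g$ is odd, we identify students that differ by $(w_2,J_2)\to(-w_2,-J_2)$. Fix a unit vector $e$. Following [9], up to normalization, write

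$$
J_{1,2}=J\pm\sqrt h\,\delta,\qquad w_{1,2}=\tfrac12\big(w\pm d/\sqrt h\big),\qquad \delta\cdot e=1 . \tag{4}
$$

Put $\bar x=J\cdot\xi$ and $\bar y=\delta\cdot\xi$. The two units together output

$$
w\,g(\bar x)+d\,\bar y\,g'(\bar x)+h\big[\tfrac12 w\,\bar y^2g''(\bar x)+\tfrac16 d\,\bar y^3g'''(\bar x)\big]+O(h^2). \tag{5}
$$

This output is smooth and even in $\sqrt h$, hence smooth in $h\ge0$ [13]. Therefore $\varepsilon_g=\mathcal E(p,h)$ is smooth up to $h=0$, where $p$ collects $w,d,J,\delta$ and the weights of the other units.

**Definition.** A point $(p^*,0)$ is a *trap* if the following hold there.

- (T1) $p^*$ is a local minimum of $\mathcal E(\cdot,0)$ with positive definite Hessian, and $\partial_h\mathcal E>0$.
- (T2) $J$ and $\delta$ are linearly independent, and $d\cdot(t-s)\not\equiv0$.
- (T3) $e,J,\delta,J_3,\dots,J_K$ lie in the span of the $B_n$.

By (T2), $d\ne0$ and the level $\varepsilon^*=\mathcal E(p^*,0)$ is positive.

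A trap survives every small change of the teacher. Indeed, after a small rotation we may assume that the span of the $B_n$ is unchanged. The implicit function theorem preserves (T1) and (T2). The new minimum is locally unique, so it is fixed by the reflection in that span, which gives (T3).

We write $\lesssim$ and $\asymp$ for one-sided and two-sided bounds up to positive constants.

**Proposition.** *Every trap has an open set $U$ of students, containing all students sufficiently close to it in the coordinates $(p,h)$, with the following properties.*

*(a) A solution of (2) that enters $U$ satisfies $(p,h)\to(p^*,0)$. Its distance from $\mathcal R_1(J^*,w^*)$ tends to zero, and as $\tau\to\infty$,*

$$
1-m_{12}\asymp\varepsilon_g-\varepsilon^*\asymp\tau^{-1/2},\qquad |w_1|\asymp|w_2|\asymp\tau^{1/4}.
$$

*(b) For each initial state as in (a) there is $\eta_0>0$ such that, for $0<\eta<\eta_0$, the solution of the order-parameter equations with rate $\eta$ satisfies, at all sufficiently late times,*

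$$
1-m_{12}\asymp\varepsilon_g-\varepsilon^*\asymp\eta^{1/2},\qquad |w_1|\asymp|w_2|\asymp\eta^{-1/4}.
$$

*The constants depend only on the trap.* ■

The proof is in appendix A. The scale $h\asymp\sqrt\eta$ in (b) is set by sampling noise. It differs from the scale $h\sim\eta$ at which full-batch gradient descent was found to stall in [9].

## 5. Case of non-orthogonal second layers

Write $\xi=(x,y,\xi_3,\dots,\xi_N)$. Split the activation as $g(y)=\mu_1y+\hat g(y)$, where $\mu_1=\langle yg(y)\rangle>0$. For a unit vector $(n_1,n_2)$ and $\sigma>0$, consider the teacher

$$
t=v_1\,g(y)+\frac{\tilde v}{\sigma}\,g\big(\sigma(n_1x+n_2y)\big)+\sum_{k=3}^M v_k\,g(\xi_k). \tag{6}
$$

For small $\sigma$, its linear responses to $x$ and $y$ are close to

$$
a=g'(0)\,n_1\tilde v,\qquad b=\mu_1v_1+g'(0)\,n_2\tilde v .
$$

**Theorem 1.** *Assume that $g''\le0$ on $(0,\infty)$ and $g'''(0)<0$, as for $\mathrm{erf}(x/\sqrt2)$ and $\tanh x$. Let $K=M\ge2$ and $O\ge2$. Suppose that $v_1$ and $\tilde v$ are linearly independent, that $n_1$ and $v_3,\dots,v_M$ are nonzero, and that*

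$$
v_1\cdot b<0. \tag{7}
$$

*Then, for every sufficiently small $\sigma$, the teacher (6) and all teachers near it have a trap. For (6), its level tends to $\frac12|v_1|^2\langle\hat g^2\rangle$ as $\sigma\to0$.* ■

The proof is in appendix B. Condition (7) says that the teacher's response to $y$, measured along $b$, bends in the direction opposite to a sigmoid. Separating the student's two units adds curvature of the wrong sign, so they are pushed together. In the limit $\sigma\to0$, the trapped student misses the whole nonlinear part of the first teacher unit.

The angle $\theta$ between $v_1$ and $v_2=\tilde v/\sigma$ is the non-degeneracy parameter of [6]. Every $\theta\in(0,\pi/2)$ occurs in theorem 1: take any $n_2\in(-1,0)$ and $|\tilde v|$ large.

The teacher's output can also be far from one-dimensional. For $M=O=2$, its covariance tends to $aa^T+bb^T+\langle\hat g^2\rangle v_1v_1^T$. Take $n_1$ small and $b$ almost perpendicular to $v_1$, with $|b|^2=\langle\hat g^2\rangle|v_1|^2$. The covariance is then arbitrarily close to a multiple of the identity.

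These teachers have $|v_2|\gg|v_1|$, and theorem 1 does not say that an orthogonal initialization reaches the trap. The next example has neither limitation.

## 6. Case of orthonormal second layers

We now take the setting of section 6 of [6]. Here $K=M=O=2$ and

$$
v_1=(1,0),\quad v_2=(0,1),\quad w_1(0)=(\cos\phi,-\sin\phi),\quad w_2(0)=(\sin\phi,\cos\phi). \tag{8}
$$

The entries of $B_n$ and $J_i(0)$ are independent $\mathcal N(0,1/N)$ variables. At $N=\infty$ this gives $Q=T=I$ and $R=0$. From these values, the appendix of [6] shows that $Q$ and $D$ remain multiples of $I$ for every odd $g$. Hence $w_1\perp w_2$ and $m_{12}=0$ at all times.

**Theorem 2.** *There are a smooth, odd, bounded activation $g$ with $g'>0$, an open interval $\mathcal I\ni\pi/4$ and constants $c,C,\varepsilon_{\min}>0$ with the following property. For every $\phi\in\mathcal I$ and $N\ge4$, with probability at least $1-Ce^{-cN}$, the flow (2) from the initialization above converges to a trap. In particular,*

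$$
\lim_{\tau\to\infty}m_{12}=1,\qquad \lim_{\tau\to\infty}\varepsilon_g\ge\varepsilon_{\min}.\qquad ■
$$

The proof is in appendix C. For this activation the two limits do not commute. In probability,

$$
\lim_{\tau\to\infty}\lim_{N\to\infty}m_{12}=0,\qquad \lim_{N\to\infty}\lim_{\tau\to\infty}m_{12}=1 .
$$

At $N=\infty$ the student converges to a saddle whose only unstable direction breaks orthogonality. Both branches of its unstable manifold end in traps, and the $O(N^{-1/2})$ fluctuations of the initial overlaps select one of them.

By part (b) of the proposition, the same initial overlaps also give a permanent plateau in the order-parameter equations with a sufficiently small positive rate.

## 7. Conclusion

The singular region can attract an open set of students even when there are multiple outputs and the teacher is realizable. This is compatible with the local results of [7], because a trap is not a finite critical point. Theorem 1 shows that no acute angle between output weight vectors excludes traps. Theorem 2 shows that the orthogonality theorem of [6], in its generality of odd activations, has no finite-$N$ version that is uniform in time, even an approximate one.

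The activation in theorem 2 is built for the purpose. It is nearly linear on typical inputs, so its plateau is low, although the height does not vanish as $N$ grows. We have not determined whether erf with an orthonormal teacher has a trap. Our statements concern gradient flow and the order-parameter equations, and we make no claim about the discrete stochastic algorithm at infinite times.

## Appendix A. Proof of convergence to a trap

Constants $c,C>0$ depend only on the trap. By (T1), we can choose $\mathcal V=\{|p-p^*|\le r_0,\ 0\le h\le h_0\}$, with $h_0\le1$, on which

$$
\partial_h\mathcal E\asymp1,\qquad \mathcal E-\varepsilon^*\asymp|p-p^*|^2+h,\qquad \mathcal E-\varepsilon^*\lesssim|\nabla_p\mathcal E|^2+h .
$$

The chain rule applied to (4) then gives

$$
|\nabla\varepsilon_g|^2\gtrsim h\,|\nabla_p\mathcal E|^2\ge c\,h\,(\varepsilon_g-\varepsilon^*-Ch). \tag{A.1}
$$

By (T2), we may also assume on $\mathcal V$ that $1-m_{12}\asymp h$, that $|w_1|\asymp|w_2|\asymp h^{-1/2}$, and that

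$$
\Lambda:=|w_1-w_2|^2-|J_1-J_2|^2=|d|^2/h-4h|\delta|^2\asymp1/h .
$$

The quantity $\Lambda$ is modelled on the conserved imbalance of linear networks [14]. The vector field $2h\partial_h$ expands $J_1-J_2$ and contracts $w_1-w_2$, both at unit rate. Hence (2) gives

$$
\dot\Lambda=8h\,\partial_h\mathcal E. \tag{A.2}
$$

Let $\beta>0$ be the minimum of $\mathcal E-\varepsilon^*$ on the part of $\mathcal V$ where $|p-p^*|=r_0$ or $h=h_0$. Let $U$ be the set of interior points of $\mathcal V$ with $\mathcal E-\varepsilon^*<\beta$.

**Proof of (a).** The loss decreases and the weights stay finite, so the solution stays in $U$. By (A.2), $d\Lambda^2/d\tau\asymp1$. Thus $h\asymp\tau^{-1/2}$.

By (A.1), the excess $z=\varepsilon_g-\varepsilon^*$ obeys $\dot z\le-c\tau^{-1/2}z+C\tau^{-1}$. Comparison with a large multiple of $\tau^{-1/2}$ gives $z\lesssim\tau^{-1/2}$. Since $z\asymp|p-p^*|^2+h$, all the assertions follow. ■

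**Proof of (b).** Let $J_i^\parallel$ be the projection of $J_i$ on the teacher's span, and let $Q^\perp=Q-RT^{-1}R^T$. In the system with rate $\eta$, the variables $(w_i,J_i^\parallel)$ follow $-\nabla\varepsilon_g$ at fixed $Q^\perp$, while

$$
\dot Q^\perp=-2(GQ^\perp+Q^\perp G)+\eta\,\Xi,\qquad G=\partial\varepsilon_g/\partial Q^\perp .
$$

Regard $\ell=\frac12|s-t|^2$ as a function of $x_1,\dots,x_K$. Gaussian differentiation [15] gives $G=\frac12\langle\nabla^2\ell\rangle$, and (3) reads $\Xi=\langle\nabla\ell\,\nabla\ell^T\rangle$.

Let $Z$ be the matrix of the map $(x_1,\dots,x_K)\mapsto(\bar x,\bar y,x_3,\dots,x_K)$. Then $G=Z^T\hat GZ$ and $\Xi=Z^T\hat\Xi Z$, where the hats denote the same averages in the new variables. By (5), $\hat G$ and $\hat\Xi$ are continuous up to $h=0$.

At the trap, (T3) shows that $2\hat G$ is the Hessian of $\mathcal E$ in the components of $J,\delta,J_3,\dots$ along one direction perpendicular to the teacher. It is positive definite by (T1). Also $\hat\Xi_{\bar y\bar y}=\langle[d\cdot(t-s)]^2g'(\bar x)^2\rangle>0$ by (T2). Since $Z^TZ\succeq\frac12I$, we may take $\mathcal V$ so small that

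$$
G\succeq cI,\qquad \Xi\preceq CG,\qquad \Xi_{11}-2\Xi_{12}+\Xi_{22}=\hat\Xi_{\bar y\bar y}/h\asymp\Lambda .
$$

The noise subtracts $\eta(\Xi_{11}-2\Xi_{12}+\Xi_{22})$ from (A.2). Thus, while the solution is in $\mathcal V$,

$$
c-C\eta\Lambda^2\le d\Lambda^2/d\tau\le C-c\eta\Lambda^2. \tag{A.3}
$$

Testing $\dot Q^\perp$ on a top eigenvector of $Q^\perp$ gives

$$
\|Q^\perp(\tau)\|\le\|Q^\perp(\tau_0)\|\,e^{-c(\tau-\tau_0)}+C\eta. \tag{A.4}
$$

For $\eta=0$, we can therefore choose $\tau_0$ at which $\|Q^\perp\|\Lambda^2<1$ and both $h$ and $\varepsilon_g-\varepsilon^*$ are as small as we please. By continuity the same holds for small $\eta$, with $\eta\Lambda(\tau_0)^2$ small as well.

Afterwards, as long as the solution remains in $\mathcal V$, (A.3) gives

$$
\Lambda(\tau_0)^2\le\Lambda^2\le\min\{\Lambda(\tau_0)^2+C(\tau-\tau_0),\ C/\eta\}.
$$

With (A.4), this yields $h\lesssim h(\tau_0)$ and $\|Q^\perp\|\lesssim h^2$.

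Let $\varepsilon^\parallel$ be the loss with $Q^\perp$ replaced by zero. The matrix $G$ and its derivatives in $(w_i,J_i^\parallel)$ are $O(1+\sum|w_i|^2)=O(1/h)$. Integrating $G$ from $0$ to $Q^\perp$ shows that $\varepsilon_g-\varepsilon^\parallel$ and its gradient in these variables are $O(h)$. Applying (A.1) at the projected student gives

$$
\dot\varepsilon^\parallel\le-\tfrac12|\nabla\varepsilon^\parallel|^2+Ch^2\le-ch\,(\varepsilon^\parallel-\varepsilon^*-Ch). \tag{A.5}
$$

Hence $\varepsilon_g\le\varepsilon_g(\tau_0)+Ch(\tau_0)<\varepsilon^*+\beta$, and the solution never leaves $\mathcal V$.

By (A.3), $h\asymp\sqrt\eta$ at late times. Then (A.5) gives $\varepsilon_g-\varepsilon^*\lesssim\sqrt\eta$ eventually. The reverse bound follows from $\varepsilon_g-\varepsilon^*\gtrsim h$. ■

## Appendix B. Proof of the existence of traps for standard sigmoids

Multiplying $g$ by a constant, we assume $g(x)=x+g_3x^3+O(x^5)$, with $g_3<0$. Gaussian integration by parts gives $\mu_3:=\langle y^3\hat g(y)\rangle=\langle yg''(y)\rangle<0$. By (7),

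$$
\Gamma:=-g_3\mu_3\,v_1\cdot b>0 .
$$

**Coordinates.** Let $e$ be the $y$ direction and $\xi'=(\xi_3,\dots,\xi_N)$. On $h=0$, introduce coordinates by

$$
J=(\sigma\rho,\ \sigma^2\psi,\ \sigma^3\zeta),\qquad \delta=(\kappa,\ 1,\ \sigma^2\zeta'),\qquad \rho>0,
$$

$$
\sigma\rho\,w+\kappa d=a+\sigma^2X_1,\qquad \sigma^2\psi\,w+d=b+\sigma^2X_2,
$$

and $(w_k,J_k)=(v_k,B_k)+\sigma^2(\omega_k,j_k)$ for $k\ge3$. Then $\sigma w$ and $d$ are smooth at $\sigma=0$, with values $(a-\kappa b)/\rho$ and $b$. The limits below are for $\sigma\to0$, and hold with two derivatives on compact sets of the new coordinates.

**The limiting loss.** Put $t_0=t-v_1\hat g(y)$. Up to a term independent of the student,

$$
\mathcal E=-v_1\cdot\langle\hat g(y)s\rangle+\tfrac12\langle|s-t_0|^2\rangle. \tag{B.1}
$$

The function $\hat g$ is orthogonal to $1,y,y^2$. Hence $\langle\hat g(y)g(J\cdot\xi)\rangle=J_y^3\,\chi(J)$ for a smooth $\chi$ with $\chi(0)=g_3\mu_3$. By (5), the first term of (B.1) is therefore $3\Gamma\sigma^4\psi^2+O(\sigma^5)$.

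By Taylor expansion, $\sigma^{-2}(s-t_0)$ tends to

$$
X_1x+X_2y+\frac{a-\kappa b}{\rho}(\zeta\cdot\xi')+b\,(\zeta'\cdot\xi')+g_3P+\sum_{k\ge3}\big[\omega_kg(\xi_k)+v_k(j_k\cdot\xi)g'(\xi_k)\big], \tag{B.2}
$$

where

$$
P=\rho^2\big[(a+2\kappa b)x^3+3b\,x^2y\big]-\tilde v\,(n_1x+n_2y)^3 .
$$

Expand (B.2) in Hermite polynomials. Every nonlinear term of the $k$th bracket has degree at least two in $\xi_k$ and at most one in each other variable. The nonlinear parts of the brackets and of $P$ are therefore mutually orthogonal. Up to a constant, $\sigma^{-4}\mathcal E$ tends to

$$
3\Gamma\psi^2+3g_3^2\Big[\big|\rho^2(a+2\kappa b)-n_1^3\tilde v\big|^2+3\big|\rho^2b-n_1^2n_2\tilde v\big|^2\Big]+\sum_{k\ge3}q_k(\omega_k,j_k)+\tfrac12\langle|L|^2\rangle. \tag{B.3}
$$

Here $L$ is the linear Hermite part of (B.2), and $q_k$ is half the squared norm of the nonlinear part of the $k$th bracket.

**Its minimum.** The functions $g,xg',x$ are linearly independent. Indeed, the cubic coefficient forces any relation to be of the form $xg'-3g=\text{const}\cdot x$, which has no nonzero bounded solution. Since $v_k\ne0$ and $g'$ is not constant, each $q_k$ is positive definite.

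The square bracket in (B.3) is a strictly convex quadratic in $(\rho^2,\rho^2\kappa)$. Let $\tilde v_\perp$ be the component of $\tilde v$ perpendicular to $b$. Minimizing first over $\rho^2\kappa$, we find the minimum at

$$
\rho^2=n_1^2\,\frac{n_1^2|\tilde v_\perp|^2+3n_2\,b\cdot\tilde v}{n_1^2|\tilde v_\perp|^2+3|b|^2}.
$$

This is positive, because $n_2\,b\cdot\tilde v=|b|^2-\mu_1v_1\cdot b>0$.

Finally, $a$ and $b$ are linearly independent, so $L$ is an injective affine function of $(X_1,X_2,\zeta,\zeta')$. When all $\omega_k$ and $j_k$ vanish, $L=0$ for $\zeta=\zeta'=0$ and suitable $X_1,X_2$. Thus (B.3) has a minimum with positive definite Hessian. For small $\sigma$, so does $\mathcal E(\cdot,0)$.

**The remaining conditions.** At this minimum, $s-t\to-v_1\hat g(y)$. By (5),

$$
\partial_hs\to3g_3(a-\kappa b)\,x(\kappa x+y)^2+g_3\,b\,(\kappa x+y)^3 .
$$

Only the $y^3$ term correlates with $\hat g(y)$. Hence $\partial_h\mathcal E\to\Gamma>0$, which proves (T1).

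For small $\sigma$ the vectors $J$ and $\delta$ are independent, and $d\cdot(t-s)\to(b\cdot v_1)\hat g(y)\not\equiv0$. This proves (T2). Local uniqueness and reflection in the teacher's span give (T3). The level tends to $\frac12|v_1|^2\langle\hat g^2\rangle$, and section 4 extends the trap to nearby teachers. ■

## Appendix C. Proof of collapse from orthogonal initialization

We work in $\mathbb R^4$, initially with $B_1,B_2$ equal to the first two coordinate vectors. The activation is

$$
g(x)=\gamma^{-1}\tanh(\gamma x)+\gamma f(x), \tag{C.1}
$$

where $f$ is odd, smooth and compactly supported. We choose $f$ first and $\gamma>0$ last. For small $\gamma$, this $g$ meets the assumptions of section 2.

### C.1. Reduction to a potential

Let $\Pi$ be the projection that removes the linear Hermite part, and let $\|\cdot\|$ be the Gaussian $L^2$ norm. Put $X=\langle(s-t)\xi^T\rangle$. Then

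$$
\varepsilon_g=\tfrac12|X|^2+\gamma^2\Phi_\gamma,\qquad \Phi_\gamma=\tfrac12\gamma^{-2}\|\Pi(s-t)\|^2\ge0 . \tag{C.2}
$$

The function $(g-x)/\gamma-f$ and each of its derivatives are $O(\gamma(1+|x|^3))$. Therefore, as $\gamma\to0$,

$$
X\to\sum_i w_iJ_i^T-\sum_n v_nB_n^T,\qquad \Phi_\gamma\to\Phi=\tfrac12\Big\|\Pi\Big(\sum_i w_if(J_i\cdot\xi)-\sum_n v_nf(\xi_n)\Big)\Big\|^2 .
$$

The convergence holds with all derivatives on compact sets, including compact sets in the coordinates (4).

Let $\mathcal M$ be the manifold on which the limit of $X$ vanishes. There $J_1,J_2$ form a basis of the teacher's plane and $w_1,w_2$ form the dual basis. We include in $\mathcal M$ its boundary points with $h=0$.

Let $u$ denote the components of $(J_1,J_2)$ in the teacher's plane. Near the boundary, let it denote those of $(J,\delta)$ together with $h$. Near any compact part of $\mathcal M$, the pair $(X,u)$ is a coordinate system, and the Jacobian $X'$ of $X$ is surjective. With $X=\gamma\tilde X$,

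$$
\gamma^{-2}\varepsilon_g\to\tfrac12|\tilde X|^2+\Phi(u)\quad\text{in }C^2\text{ on compact sets of }(\tilde X,u). \tag{C.3}
$$

We call the following subset of $\mathcal M$ the *sheet*:

$$
J_{1,2}=r(\cos\alpha,\pm\sin\alpha),\qquad m=\cos2\alpha\in[-1,1].
$$

On it $m_{12}=|m|$, and its edges $m=\pm1$ have $h=0$. We write $\Phi(r,m)$ for the restriction of $\Phi$ to the sheet.

The loss has two symmetries:

- $\mathsf S_1$ exchanges the student's units and negates inputs 2 and 4 and output 2. It fixes the sheet pointwise.
- $\mathsf S_2$ exchanges inputs $1\leftrightarrow2$ and $3\leftrightarrow4$, exchanges the outputs, and negates $(w_2,J_2)$. It sends $m$ to $-m$.

### C.2. Construction of the activation

**Lemma C.1.** *There are $f$ and $0<r_-<r_*<r_+<1$ with the following properties.*

1. *$\partial_r\Phi(r,0)$ is negative on $[r_-,r_*)$ and positive on $(r_*,2]$.*
2. *The point $(r_*,0)$ is a nondegenerate critical point of $\Phi$ on $\mathcal M$. It has index one, with descending direction $\partial_m$.*
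3. *It is the only critical point of $\Phi(r,m)$ in the box $[r_-,r_+]\times[-1,1]$, and $\Phi(r_\pm,m)>\Phi(r_*,0)$ for all $m$.*
4. *On each edge $m=\pm1$ of the box, $\partial_r\Phi$ has exactly one zero. There $\partial_h\Phi>0$, and $\Phi$ has a nondegenerate minimum on $\mathcal M\cap\{h=0\}$.*

**Proof.** We take $f=f_0+\lambda^{10}f_1$ with $\lambda$ small. The function $f_0$ will equal $x^{11}$ on $[-1,1]$ and be Gaussian-orthogonal to all polynomials of degree at most 11.

The function $f_1$ will be a *corrector*, meaning an odd smooth function supported in $2\le|x|\le3$. The Hermite polynomials $\mathrm{He}_k$ are linearly independent on $[2,3]$. Hence the moments $\langle f_1\mathrm{He}_k\rangle$, for $k=1,3,\dots,11$, can be prescribed freely within a fixed six-dimensional space of correctors.

*Step 1: radial descent.* With $z=(\xi_1+\xi_2)/\sqrt2$,

$$
\Phi(r,0)=\text{const}+r^{-2}\|\Pi f(rz)\|^2-2\sqrt2\,r^{-1}\langle f(\xi_1)\,\Pi f(rz)\rangle. \tag{C.4}
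$$

Choose an odd smooth $f_{00}$, supported in $[-3,3]$, with the two properties required of $f_0$. Let $\chi\not\equiv0$ be even, smooth and supported in $4\le|x|\le5$. Put

$$
f_0=f_{00}+L\chi(x)\sin\omega x+k_\omega,
$$

where the corrector $k_\omega$ restores the orthogonality. By the Riemann–Lebesgue lemma, $k_\omega\to0$ as $\omega\to\infty$.

Write (C.4) in terms of integrals against Gaussian densities, so that $r$-derivatives fall on the densities. Take $f=f_0$ with $L$ fixed. Replacing the student's $f_0(rz)$ by $(rz)^{11}$ changes (C.4) and its derivative by less than any power of $r$ as $r\to0$, uniformly in $\omega$. After this replacement the last term vanishes. Thus

$$
\partial_r\Phi(r,0)=20\|\Pi z^{11}\|^2r^{19}+O(r^{20}),
$$

uniformly in $\omega$. The same expansion holds for the potential $\Phi_{00}$ of $f_{00}$.

On compact subsets of $(0,2]$, the Riemann–Lebesgue lemma gives the uniform limit

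$$
\partial_r\Phi(r,0)\to\partial_r\Phi_{00}(r,0)+\tfrac12L^2\,\partial_r\big[r^{-2}\langle\chi(rz)^2\rangle\big]\qquad(\omega\to\infty).
$$

The last derivative is positive, because $r^{-3}e^{-x^2/2r^2}$ increases in $r$ when $r\le2$ and $|x|\ge4$. Choose $L$ so that the limit is positive on $(0,2]$, and then choose $\omega$ large. We obtain $\partial_r\Phi(r,0)\ge cr^{19}$ on $(0,2]$.

Adding $\lambda^{10}f_1$ changes this derivative by $O(\lambda^{10}r^9)$. For every fixed $f_1$ there is therefore $C_1$ such that

$$
\partial_r\Phi(r,0)>0\qquad\text{for }C_1\lambda\le r\le2. \tag{C.5}
$$

*Step 2: the potential at scale $\lambda$.* Substitute $(J_i,w_i)\to(\lambda J_i,w_i/\lambda)$. The function $\lambda^{-11}f(\lambda x)$ equals $x^{11}$ for $|x|\le1/\lambda$, and its derivatives have polynomial bounds uniform in $\lambda$. The teacher's component $f_0$ is orthogonal to polynomials of degree at most 11, so its correlation with the student is smaller than any power of $\lambda$. Hence, in $C^2$ on compact parts of $\mathcal M$,

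$$
\lambda^{-20}(\Phi-\text{const})\to\Psi=\tfrac12\|\Pi q\|^2-\sum_n\langle f_1(\xi_n)\,\Pi q_n\rangle,\qquad q=\sum_iw_i(J_i\cdot\xi)^{11}.
$$

Write $x^{11}=\sum_{k\text{ odd}}b_k\mathrm{He}_k(x)$, where all $b_k>0$. For unit vectors $\hat J,\hat J'$ in the plane,

$$
\langle\Pi(\hat J\cdot\xi)^{11}\,\Pi(\hat J'\cdot\xi)^{11}\rangle=\mathcal K(\hat J\cdot\hat J'),\qquad \mathcal K(m)=\sum_{k\ge3}k!\,b_k^2\,m^k,
$$

$$
\langle f_1(\xi_n)\,\Pi(\hat J\cdot\xi)^{11}\rangle=\sum_{k\ge3}b_k\langle f_1\mathrm{He}_k\rangle\hat J_n^k=\hat J_n\,P(2\hat J_n^2-1).
$$

By the choice of $f_1$, $P$ can be any polynomial of degree at most five with $P(-1)=0$. We take $P=P_++P_-$, where

$$
P_+(m)=(1+3m^2)^2
$$

and $P_-$ is the odd quintic with $P_-(1)=16$ and $P_-'(0)=P_-'(1)=-A$. The constant $A$ is fixed in step 4.

Parametrize $J_{1,2}$ by the polar angles $\psi\pm\alpha$ and by

$$
\rho_{1,2}=|J_{1,2}|^{10}=\rho\,(1\pm\nu\sin2\alpha).
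$$

Then $(\rho,m,\psi,\nu)$ are coordinates near the sheet, which is $\psi=\nu=0$. They remain valid at $m=1$. Indeed, the variables in (4) are even in $\alpha$, and $h$ is $\alpha^2$ times a smooth positive factor. At $\alpha=0$ we have $J=\rho^{1/10}(\cos\psi,\sin\psi)$, and $\delta$ is parallel to $(-\sin\psi,\cos\psi)+\frac\nu5(\cos\psi,\sin\psi)$. The edge $m=-1$ follows by $\mathsf S_2$.

Put $m_{\pm}=\cos(2\psi\pm2\alpha)$. Inserting the dual basis gives

$$
\Psi=\tfrac12\|\Pi q\|^2-\rho_1P_+(m_+)-\rho_2P_+(m_-)+\frac{\sin2\psi}{\sin2\alpha}\big[\rho_1P_-(m_+)-\rho_2P_-(m_-)\big]. \tag{C.6}
$$

*Step 3: along the sheet.* Since $D=Q^{-1}$ on $\mathcal M$, (C.6) reduces on the sheet to

$$
\Psi=\rho^2H-2\rho P_+(m),\qquad H=\frac{\mathcal K(1)-m\mathcal K(m)}{1-m^2}=\sum_{j=0}^5H_j\mu^j,\qquad\mu=m^2 .
$$

The coefficients $H_j=\sum_{k\ge\max(3,2j+1)}k!\,b_k^2$ are positive and nonincreasing. For $0\le\mu\le1$, Chebyshev's sum inequality gives

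$$
\frac{dH}{d\mu}\le\sum_{j=0}^4(j+1)H_j\mu^j\le3\sum_{j=0}^4H_j\mu^j<3H .
$$

For fixed $m$, the only critical point in $\rho$ is the minimum $\rho=P_+/H$, with value $-P_+^2/H$. This value has a negative derivative in $\mu$ throughout $[0,1]$, because

$$
\frac{d}{d\mu}\log\frac{P_+^2}{H}>\frac{12}{1+3\mu}-3\ge0 .
$$

So the sheet has exactly one critical point, a nondegenerate saddle at $m=0$. Each edge has exactly one critical point in $\rho$, and $\partial_h\Psi>0$ there.

The saddle value is negative. Uniformly in $m$, $\Psi\to0$ as $\rho\to0$ and $\Psi\to\infty$ as $\rho\to\infty$. We can therefore choose $\rho_-<\rho_+$, enclosing the three points, with $\rho_+>C_1^{10}$ and with $\Psi(\rho_\pm,m)$ above the saddle value. None of the formulas in this step involves $A$.

*Step 4: across the sheet.* The symmetry $\mathsf S_1$ negates $(\psi,\nu)$. On the sheet, the gradient in these variables therefore vanishes, and the Hessian does not couple them to $(\rho,m)$.

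Since $m_+-m_-=-2\sin2\psi\sin2\alpha$, the last term of (C.6) is, to second order in $(\psi,\nu)$,

$$
-8\rho P_-'(m)\,\psi^2+4\rho P_-(m)\,\nu\psi .
$$

At $m=0,\pm1$, the only dependence on $A$ is the term $8\rho A\psi^2$.

Moreover, $q$ is affine in $\nu$, so $\partial_\nu^2\Psi=\|\Pi\partial_\nu q\|^2$. The polynomial $\partial_\nu q$ is homogeneous of degree 11. It is nonzero at $m=0$, where $w_1$ and $w_2$ are independent, and it equals $2\rho\,v_2\,\xi_1^{11}$ at $m=1$. Hence $\partial_\nu^2\Psi>0$ at all three points. For large $A$, the $(\psi,\nu)$ block is positive definite at each of them.

Fix such an $A$, and thereby $f_1$. The properties found in steps 3 and 4 are stable under $C^2$ perturbation, and the symmetries keep the three points on the sheet and the saddle at $m=0$. For small $\lambda$, they and (C.5) give the lemma with $r_\pm=\lambda\rho_\pm^{1/10}$. ■

By (C.3), for small $\gamma$ the true loss has a nondegenerate saddle $S$ of index one near $(r_*,0)$. It also has two boundary points satisfying (T1). By local uniqueness, all three are fixed by $\mathsf S_1$ and have their first layers in the teacher's plane, and $S$ is fixed by $\mathsf S_2$.

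At the boundary point with $m=1$, we have $J\parallel B_1$, $\delta=B_2$, $w\parallel v_1$ and $d\parallel v_2$. The student's second output is linear in $\xi_2$, whereas the teacher's is not. Thus (T2) and (T3) hold, and both boundary points are traps.

### C.3. The trajectories

The fixed set of $\mathsf S_1$ is invariant under (2). It has orthonormal coordinates given by

$$
w_{1,2}=(w,\pm w')/\sqrt2,\qquad J_{1,2}=(r,\pm r',\zeta,\pm\zeta')/\sqrt2,
$$

and $\mathsf S_2$ exchanges the primed and unprimed variables. After relabelling the student's units, the initialization with $\phi=\pi/4$, $Q=T=I$ and $R=0$ is

$$
(w,r,\zeta)=(w',r',\zeta')=(1,0,1).
$$

We call its trajectory the *reference trajectory*. On it the two triples stay equal, and $r$ agrees with the coordinate $r$ of the sheet.

**Lemma C.2.** *For small $\gamma$, the following hold.*

1. *The reference trajectory converges to $S$.*
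2. *The initial variation with $\Delta\zeta=1$, $\Delta\zeta'=-1$ and all other components zero becomes transverse to the stable manifold of $S$.*
3. *Both branches of the unstable manifold of $S$ converge to traps.*

**Proof of 1.** For $\gamma=0$, each triple follows the gradient flow of $\frac12[(wr-1)^2+w^2\zeta^2]$, which conserves $w^2-r^2-\zeta^2$. On the reference trajectory we may thus write $(r,\zeta)=w(\cos\vartheta,\sin\vartheta)$. Then

$$
\dot\vartheta=-\sin\vartheta,\qquad \dot w=w(\cos\vartheta-w^2),
$$

so $(w,r,\zeta)\to(1,1,0)$.

Near the segment $\{m=0,\ r_-\le r\le2\}$ of $\mathcal M$, we have $X'X'^T\succeq c_0I$ for some $c_0>0$. By (C.2), the speed there is $O(|X|+\gamma^2)$ and

$$
\dot X=-X'X'^TX+O(\gamma^2). \tag{C.7}
$$

Take $\tau_0$ large and then $\gamma$ small, so that $|X|$ and $|r-1|$ are small at $\tau_0$. After a further time $O(\log(1/\gamma))$, we have $X=O(\gamma^2)$ and $r$ is still close to 1. From then on, while $r\in[r_-,2]$, we have $X=O(\gamma^2)$ and $\gamma^{-2}\varepsilon_g=\Phi(r,0)+o(1)$.

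The loss decreases, so part 1 of lemma C.1 prevents $r$ from reaching 2. To reach $r_-$, it would first have to pass $r_*$, where the loss is lower. The trajectory is therefore bounded, and its limit points are critical. By (C.3), the only possible one is $S$.

**Proof of 2.** The variation obeys $\dot\Delta=-\nabla^2\varepsilon_g\,\Delta$. It lies in the three-dimensional space $\mathcal A$ of vectors that are even under $\mathsf S_1$ and odd under $\mathsf S_2$. Put $Y=X'\Delta$. Near the segment above,

$$
\dot\Delta=-X'^TY+O(|X|+\gamma^2)|\Delta|,\qquad \dot Y=-X'X'^TY+O(|X|+\gamma^2)|\Delta| .
$$

For $\gamma=0$, $X$ decays exponentially. Thus $\Delta$ is bounded and $Y\to0$. The conservation law gives $w\Delta w-r\Delta r-\zeta\Delta\zeta=-1$, so $|\Delta|$ is also bounded below.

Put $\kappa=\sqrt{c_0}/2$. For large $\tau_0$ and small $\gamma$, we have $|Y|<\kappa|\Delta|$ at $\tau_0$. This inequality persists, because at equality

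$$
\frac{d}{d\tau}\log\frac{|Y|}{|\Delta|}\le-c_0+\kappa^2+O(|X|+\gamma^2)<0 .
$$

At $S$, the matrix $X'^TX'$ preserves $\mathcal A$. On $\mathcal A$ it has a one-dimensional kernel and two eigenvalues of size at least $c_0$. The Hessian differs from it by $O(\gamma^2)$. By part 2 of lemma C.1, the unstable eigenvector lies in $\mathcal A$, so it is within $O(\gamma^2)$ of that kernel.

Every unit vector of $\mathcal A$ perpendicular to the unstable eigenvector therefore has $|Y|\ge\sqrt{c_0}-o(1)>\kappa$. The tangent spaces of the stable manifold converge at $S$ to the orthogonal complement of that eigenvector. Hence $\Delta(\tau)$ is transverse to them for all large $\tau$.

**Proof of 3.** The subspace fixed by $\mathsf S_1$ with $\zeta=\zeta'=0$ is invariant and contains the unstable direction. It therefore contains both branches.

Along a branch, $\varepsilon_g<\varepsilon_g(S)=O(\gamma^2)$, so $\tilde X$ is bounded by (C.2). By (C.3) and part 3 of lemma C.1, $u$ cannot reach the sides $r_\pm$ of the box. The branch thus stays in a compact set, once the edges $h=0$ are included.

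Since $|\nabla\varepsilon_g|^2$ is integrable, there are times $\tau_k\to\infty$ with $\tau_k|\nabla\varepsilon_g|^2\to0$. We may assume that the states at these times converge. A limit away from the edges would be a critical point with loss below that of $S$, which (C.3) and lemma C.1 exclude.

The limit is therefore on an edge. Near the edge, $h=|d|^2/|w_1-w_2|^2\gtrsim1/\tau$. The chain rule gives $|\nabla_p\mathcal E|^2\lesssim\tau_k|\nabla\varepsilon_g|^2\to0$. By (C.3) and part 4 of lemma C.1, the limit is one of the two traps. The branch enters its set $U$, and the proposition applies. ■

### C.4. Completion of the proof of theorem 2

Fix $\gamma$ as in lemma C.2. We use two standard facts about a hyperbolic equilibrium of a smooth family of vector fields [16]:

- The equilibrium and its local stable and unstable manifolds depend smoothly on the parameters.
- An orbit that starts close enough to it, off the local stable manifold, leaves a fixed neighbourhood arbitrarily close to the unstable manifold. This holds uniformly for nearby parameters.

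Each unstable branch enters the set $U$ of a trap in finite time. The traps and these open sets persist for nearby teachers, with levels at least some $\varepsilon_{\min}>0$.

Choose $\tau_1$ large, and then a small product neighbourhood $\mathcal O\times\mathcal I$ of the reference values of $(B_1,B_2,J_1(0),J_2(0))$ and $\phi$. By lemma C.2 and the two facts, all data in $\mathcal O\times\mathcal I$ lead to a trap, unless the state at $\tau_1$ lies on the local stable manifold of the perturbed saddle.

That manifold is a hypersurface, so the exceptional data lie in the zero set of a smooth function. By part 2 of lemma C.2, this function has a nonzero derivative in a direction that changes only the $J_i(0)$. After shrinking the neighbourhood, the exceptional set has measure zero in $\mathcal O$ for each $\phi\in\mathcal I$.

The outcome depends on the four first-layer vectors only through their Gram matrix $\Sigma$. The map from these vectors to $\Sigma$ is a submersion at the reference data, where $\Sigma=I_4$. Hence, for each $\phi\in\mathcal I$, almost every $\Sigma$ in a fixed neighbourhood of $I_4$ leads to a trap.

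For $N\ge4$, the random matrix $\Sigma$ has a Wishart density. By Bernstein's inequality applied to its entries, it lies in that neighbourhood with probability at least $1-Ce^{-cN}$. ■
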